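# The Round Complexity of Data Acquisition for Model Confidence Is Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

Li, Yu and Koudas introduced the task of buying $B$ samples from a data pool so as to maximize a nearest-neighbor measure of model confidence. Labels are revealed only on purchase, so buying one sample at a time is better informed than buying in batches, but much slower. We study how many rounds are needed to match the best sequential policy when the hidden labels are independent. The answer is governed by the dimension $d$. Up to an arbitrarily small fixed fraction of the nearest-neighbor distances, $2^{O(d\log d)}$ rounds always suffice, whatever the budget and the sizes of the datasets, and $2^{\Omega(d)}$ rounds can be necessary. When the error is measured against the diameter of the data, the answer is $2^{\Theta(d)}$. No relative guarantee on the improvement is possible: on pools of $N$ samples in constant dimension, $N^{1-\delta}$ rounds may recover only an $\varepsilon$ fraction of it. The lower bounds come from a stochastic coverage problem that has linear size and bounded degree and is nevertheless inherently sequential.

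**Key Words and Phrases:** data acquisition, model confidence, rounds of adaptivity, curse of dimensionality

## 1 INTRODUCTION

A model owner who pays for training data must decide which samples to buy and how often to reconsider. Every round of acquisition means waiting for a seller or an annotator. Large batches save time, but their members are chosen in ignorance of each other's labels.

This trade-off runs through the work of Li, Yu and Koudas [19] on confidence-oriented data acquisition. Their Bulk Acquisition uses one round, their Sequential Acquisition uses $B$ rounds, and their Distribution-based Acquisition has a tunable batch size. In their experiments, more frequent updates give higher confidence at a much higher time cost, and the batch size is chosen empirically. Their optimality analysis covers two special cases and treats the effect of each sample as known. It leaves open how many rounds the task requires when labels are hidden.

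There is reason to hope that few rounds suffice, because confidence is local: a sample matters only to the evaluation points for which it becomes a nearest neighbor. However, one label can change the best purchase nearby, and that change can propagate across the pool. The shared budget also couples distant purchases. Moreover, a purchase can lower confidence, so guarantees for monotone submodular objectives do not apply.

We show that the dimension determines how far this propagation matters. Our contributions are as follows.

- We give a policy, *Region-based Acquisition* (RBA), that matches the optimal sequential policy up to a small additive error. Its number of rounds depends only on the dimension, the accuracy and the number of labels (Theorem 4.4).
- We prove that exponential dependence on the dimension is unavoidable, even with two labels and unlimited computation (Theorem 3.4 and Corollary 4.5).
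- We prove that the error cannot be made relative to the optimal improvement, even with a number of rounds almost linear in the pool size (Theorem 3.5).
- Both lower bounds follow from a result on stochastic maximum coverage (Theorem 3.1). One round is known to attain a $1-1/\mathrm e$ fraction of the sequential optimum [3]. We show that $N^{1-\delta}$ rounds may do no better on $N$ items, even when every item overlaps only a constant number of others.

All results concern the number of rounds. We make no claim about running time, and our constants are large.

## 2 PRELIMINARIES

This section fixes the model and defines the quantity we study.

**Data and Model Confidence.** The training set $\mathcal T$, the evaluation set $\mathcal E$ and the pool $\mathcal D$ are finite multisets of points in $\mathbb R^d$. There are $L\ge2$ labels, and each occurs in $\mathcal T$. Each $e\in\mathcal E$ carries the label predicted for it by the model. For a labeled set $X$, let $G(e,X)$ be the distance from $e$ to the nearest point of $X$ with the same label. Let $\bar G(e,X)$ be the distance to the nearest point with another label. Following [6, 19], the confidence after acquiring $S$ is

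$$\operatorname{conf}(S)=\sum_{e\in\mathcal E}\frac{\bar G(e,\mathcal T\cup S)-G(e,\mathcal T\cup S)}2 .$$

The ultimate model confidence improvement (UMCI) is $\operatorname{conf}(S)-\operatorname{conf}(\emptyset)$.

**Hidden Labels.** As in [19], the coordinates of the pool are visible and a purchase reveals a label. We assume that the hidden labels are independent, with known distributions that may vary between samples. An acquired sample enters the formula with its revealed label, and the labels of $\mathcal T$ and $\mathcal E$ stay fixed. Thus we do not model predictions that change under retraining.

**Definition 2.1. Policy.** An $r$-round policy buys at most $r$ batches, containing at most $B$ samples in total. Each batch may depend on earlier labels and on random choices. We write $\mathrm{OPT}_r$ for the largest expected UMCI of such a policy. The sequential optimum is $\mathrm{OPT}=\mathrm{OPT}_B$.

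**Scale.** Confidence has units of length, so errors need a reference scale. Let $\mathcal T_y$ be the training samples with label $y$, and put

$$\sigma(x)=\max_y\operatorname{dist}(x,\mathcal T_y),\qquad \Lambda=\sum_{e\in\mathcal E}\sigma(e).$$

The function $\sigma$ is 1-Lipschitz. With two labels, $\sigma(e)$ is the larger of $G(e,\mathcal T)$ and $\bar G(e,\mathcal T)$. Both distances always stay in $[0,\sigma(e)]$, so any two outcomes differ in confidence by at most $\Lambda$.

**Definition 2.2. Round Complexity.** Let $r(d,\varepsilon)$ be the least $r$ such that every two-label instance in $\mathbb R^d$ satisfies $\mathrm{OPT}_r\ge\mathrm{OPT}-\varepsilon\Lambda$.

We prove that $2^{\Omega(d)}\le r(d,\varepsilon)\le2^{O(d\log d)}$ for every sufficiently small fixed $\varepsilon$.

## 3 THE STUDY OF HARD POOLS

We first build a hard coverage problem and then realize it as a data pool.

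A *coverage system* consists of a finite universe $U$ and a collection of items, each associated with a subset of $U$. Each item is independently *useful* with probability $p$, and buying it reveals whether it is. Let $\operatorname{cov}$ be the fraction of $U$ covered by the useful items bought.

**Theorem 3.1.** *For all $\varepsilon,\delta\in(0,1)$ there are constants $p,s,C_0$ with the following property. For every large $N_0$, there are a budget and a coverage system with $N\in[N_0,C_0N_0]$ items and at most $C_0N$ elements such that:*

1. *every set has between $1$ and $s$ elements, and every element lies in at most $s$ sets;*
2. *some sequential policy has $\mathbb E\operatorname{cov}\ge1-\varepsilon$;*
3. *every policy with at most $N^{1-\delta}$ rounds has $\mathbb E\,(\operatorname{cov}-(1-1/\mathrm e))_+\le\varepsilon$.*

The proof occupies Sections 3.1 to 3.3.

### 3.1 Orders That Few Rounds Cannot Follow

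For $\rho:[n]\to\mathbb R$ and $h\subseteq[n]$, let $\operatorname{inc}(\rho,h)$ be the largest size of a subset of $h$ on which $\rho$ is strictly increasing. Later, $\rho(v)$ will be a round in which work is done at stage $v$.

**Lemma 3.2.** *For all $\xi,\delta\in(0,1)$ there are integers $K\ge3$, $k\ge1/\xi$ and $\Delta$ with the following property. For every large power $n$ of $K$, there is a multiset $H$ of $k$-subsets of $[n]$, called edges, such that:*

1. *each vertex lies in at most $\Delta$ edges, and $k|H|\ge(1-\xi)\Delta n$;*
2. *if $\rho$ takes at most $n^{1-\delta}$ values, the average of $\operatorname{inc}(\rho,h)$ over $H$ is at most $\xi k$.*

*Proof.* Identify $[n]$ with $[K]^q$ in lexicographic order. To draw a random edge, choose a uniform set $I$ of $J$ positions and grow a prefix tree. At a position in $I$, each current prefix receives all $K$ extensions. At any other position, each receives one independent uniform extension. The edge consists of the $k=K^J$ leaves. A uniformly chosen leaf is uniform in $[K]^q$ and independent of $I$.

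Fix $\rho$ with at most $n^{1-\delta}$ values. Let $N_i(x)$ count the strings that share both the first $i$ digits and the $\rho$-value of $x$. Put $Z_i(x)=\log_K(N_{i-1}(x)/N_i(x))$, and call position $i$ *blurred at $x$* if $Z_i(x)\ge\delta/4$.

*Most leaves have a blurred position in $I$.* Let $x$ be uniform. At most $n^{1-\delta/2}$ strings have $N_0<n^{\delta/2}$. Hence $\sum_iZ_i=\log_KN_0\ge\delta q/2$, except with probability $n^{-\delta/2}$.

A class counted by $N_{i-1}$ splits into at most $K$ classes counted by $N_i$. Therefore $\Pr(Z_i>1+t)\le K^{-t}$, which gives $\mathbb E(Z_i-2)_+\le1/K$. By Markov's inequality, $\sum_i(Z_i-2)_+\le\delta q/8$, except with probability $8/(\delta K)$.

Outside these two events, the number $\beta$ of blurred positions satisfies $\delta q/2\le\delta q/4+2\beta+\delta q/8$, so $\beta\ge\delta q/16$. The set $I$ then misses all of them with probability at most $(1-\delta/16)^J$.

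*Increasing sequences contain few blurred leaves.* Condition on $I$, fix $i\in I$, and consider a node $P$ of the tree at depth $i-1$. Its $K$ children have the same number $b$ of leaves. Choose one uniform leaf below each child. The resulting strings $x_1,\dots,x_K$ are independent, and $x_c$ is uniform among the strings with prefix $Pc$.

Let $\mu$ be the distribution of $\rho$ on all strings with prefix $P$. By the definition of blurring,

$$\Pr(\rho(x_c)=y\text{ and }i\text{ is blurred at }x_c)\le K^{1-\delta/4}\mu(y).$$

Let $Y$ be the length of the longest increasing sequence among the $x_c$ at which $i$ is blurred. Since $\sum_{y_1<\dots<y_t}\prod_j\mu(y_j)\le1/t!$, we have

$$\Pr(Y\ge t)\le\binom Kt\frac{K^{(1-\delta/4)t}}{t!}\le\Big(\frac{\mathrm e^2K^{2-\delta/4}}{t^2}\Big)^t .$$

This is at most $4^{-t}$ for $t\ge6K^{1-\delta/8}$, so $\mathbb EY\le7K^{1-\delta/8}$.

Every leaf below $P$ is chosen with probability $1/b$. So among all leaves below $P$ at which $i$ is blurred, the longest increasing sequence has expected length at most $b\,\mathbb EY$. Summing over the $k/(Kb)$ nodes $P$ and over $i\in I$, and adding the leaves with no blurred position in $I$, gives

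$$\frac{\mathbb E\operatorname{inc}(\rho,h)}k\le n^{-\delta/2}+\frac8{\delta K}+\Big(1-\frac\delta{16}\Big)^J+7JK^{-\delta/8}.$$

Put $\zeta=\xi/8$. Choose $J$, then $K\ge1/\xi$, then $n$ so large that the right side is at most $\zeta^2$. Then $\Pr(\operatorname{inc}(\rho,h)>\zeta k)\le\zeta$.

*Linearly many edges suffice.* Draw $M=Dn$ independent edges, where $D$ is a large constant. We use the Vapnik–Chervonenkis inequality [7, Theorem 12.5]. If a class of events induces at most $\Pi$ patterns on any $M$ points, then all empirical frequencies are within $\zeta$ of their probabilities, except with probability $8\Pi\mathrm e^{-M\zeta^2/32}$.

On $M$ edges, the events $\{\operatorname{inc}(\rho,h)>\zeta k\}$ are determined by at most $Mk^2$ homogeneous linear inequalities in $\rho\in\mathbb R^n$. Sauer's lemma gives $\Pi\le(\mathrm eDk^2)^n$. Thus, with probability $1-o(1)$, every admissible $\rho$ has $\sum_h\operatorname{inc}(\rho,h)\le3\zeta kM$.

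Finally, let $\Delta=\lceil(1+\zeta)Dk\rceil$. Delete every edge that has a vertex lying in at least $\Delta$ other edges. By Chebyshev's inequality, an edge is deleted with probability at most $1/(\zeta^2D)\le\zeta/2$. With probability at least $1/2$, at most $\zeta M$ edges are deleted. When both events hold, the remaining edges satisfy both claims. ∎

### 3.2 An Inherently Sequential Coverage System

The intended policy builds a random word at each of $n$ stages and uses the earlier words to avoid overlaps. Lemma 3.2 prevents a batched policy from following this order. Such a policy could instead fix the words in advance and try many items until one that fits its plan is useful. We use a second kind of overlap, inside each stage, to make this unprofitable.

**Parameters.** Take a large integer $m$ depending on $\varepsilon$, and set

$$\eta=1/m,\qquad w=2m^2,\qquad \ell=w^m,\qquad C=8\ell m^3,\qquad \xi=\eta^3/(2C).$$

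Apply Lemma 3.2 with $\xi$ and $\delta/2$ to obtain $K,k,\Delta$ and $H$. Set $Q=4k\ell m$ and $p=\eta/(2\ell Q^2)$. Choose an alphabet $\Sigma$ with $(1-p)^{|\Sigma|}\le\eta$. The budget is $B=\lceil(1+\eta)n\ell/p\rceil$.

**Items.** An item is a triple $(v,a,y)$, where:

- $v\in[n]$ is its *stage*;
- the *input* $a$ assigns a word in $\Sigma^\ell$ to each smaller stage that shares an edge with $v$;
- $y$ is a nonempty word of length at most $\ell$.

Its *prefixes* are the items $(v,a,y')$ for which $y'$ is a nonempty proper prefix of $y$.

**Zones.** A zone is a triple $z=(h,j,t)$ with $h\in H$, a scale $j\in[m]$, and $t\in\{0,w^j,\dots,\ell-w^j\}$. Its weight is $w^j/(|H|m\ell)$, and the weights sum to one. It contains the items $(v,a,y)$ with $v\in h$ and $t<|y|\le t+w^j$.

Write $h=\{v_1<\dots<v_k\}$, and let $y|_t$ denote the first $t$ letters of $y$. The *address* of $(v_i,a,y)$ in this zone is

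$$\big(a(v_1)|_t,\dots,a(v_{i-1})|_t,\;y|_t\big).$$

Each zone has its own probability space of independent on/off *marks*.

- Every sequence of $i$ words of length $t$, for $1\le i\le k$, has an *outer mark*. It is on with probability $1/((1+\eta)k-i+1)$.
- Every item of the zone with $|y|=t+i$ has an *inner mark*. It is on with probability $1/((1+\eta)w^j-i+1)$.

These probabilities are at most $1/(\eta k)$ and $1/(\eta w^j)$ respectively, and both bounds are at most $\eta$.

The elements of the zone are the outcomes of its marks, weighted by their probabilities. An item of the zone covers an outcome when two conditions hold:

- its inner mark and the outer mark of its address are on;
- the inner marks of its prefixes in the zone, and the outer marks of the nonempty proper prefixes of its address, are off.

The products telescope, so every item covers the fraction

$$\alpha_z=\frac1{(1+\eta)^2kw^j}$$

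of each zone that contains it.

**Size.** The zones have bounded size, and their probabilities are rational with a bounded common denominator. Replicating outcomes gives an unweighted universe with a constant number of elements per edge. There are $\Theta(n)$ items, and each lies in at most $\Delta m$ zones. This proves the size bounds and part 1 of Theorem 3.1.

**The Sequential Policy.** Process the stages in increasing order, using the words of earlier stages as the input. Build the word of the current stage one letter at a time. Buy the one-letter extensions until one is useful, and adopt it. If none is useful, adopt any of them.

Each zone contains $kw^j$ adopted items, and their sets are disjoint. Indeed, two from the same stage conflict on an inner mark, and two from different stages conflict on an outer mark. Each is useful with probability at least $1-\eta$, so the expected coverage is at least $(1-\eta)/(1+\eta)^2$.

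The cost is a sum of $n\ell$ independent bounded variables, each of mean at most $1/p$. It exceeds $B$ with probability $o(1)$, so stopping at the budget loses $o(1)$. This proves part 2.

### 3.3 Bounding Batched Policies

We now prove part 3. Fix a policy with at most $N^{1-\delta}\le n^{1-\delta/2}$ rounds. For the analysis, reveal its purchases one at a time: by round, and within a round by *decreasing* stage. Each is useful with probability $p$ given everything revealed before it.

Let $S$ be the set of useful items bought. With probability $1-o(1)$,

$$|S|\le(1+2\eta)n\ell. \tag{1}$$

**Step 1: Most edges are good.** Fix an edge $h$. At any moment, let $F$ consist of the useful items revealed so far at stages of $h$, keeping only the first $Q$. An item $(v,a,y)$ with $v\in h$ is *pinned* if either

- (i) it is a prefix of an item of $F$; or
- (ii) $F$ contains an item $(v,a,\cdot)$ and an item $(v',a',\cdot)$ such that $v'>v$ and $y$ is an initial segment of $a'(v)$.

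Call $h$ *lucky* if some item is pinned just before it is revealed and turns out to be useful. Since $F$ only grows, at most $\ell Q+\ell Q^2$ items are ever pinned. Hence $\Pr(h\text{ is lucky})\le2\ell Q^2p=\eta$.

Now fix a run that satisfies (1). Call a stage *overloaded* if it has more than $C$ items in $S$. For $c\in[C]$, let $\rho_c(v)$ be the round of the $c$-th item of $S$ at stage $v$, or $1$ if there is none. Put

$$\lambda_h=\sum_{c=1}^C\operatorname{inc}(\rho_c,h)+\#\{\text{overloaded stages of }h\}.$$

There are at most $2n\ell/C$ overloaded stages, and $\Delta/|H|\le2k/n$. By Lemma 3.2, the average of $\lambda_h$ is therefore at most $C\xi k+4k\ell/C=\eta^3k$. Similarly, the stages of an edge contain on average at most $4k\ell=\eta Q$ items of $S$.

Call $h$ *good* if it is not lucky, $\lambda_h\le\eta^2k$, and its stages contain at most $Q$ items of $S$. By Markov's inequality, the fraction of edges that are not good is at most $2\eta$ plus the fraction that are lucky.

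**Step 2: An item avoids few other items.** For $u\in S$, let $\operatorname{dep}(u)$ be the number of its prefixes in $S$. At scale $j$, call $u$

- *shallow* if $\operatorname{dep}(u)<\eta^2w^j$;
- *deep* if $\operatorname{dep}(u)>w^j$;
- *critical* otherwise.

The intervals $[\eta^2w^j,w^j]=[2w^{j-1},w^j]$ are disjoint, so each item is critical at no more than one scale.

Fix a zone $z=(h,j,t)$ with $h$ good, and let $S_z$ be its items in $S$. The *key marks* are the inner marks of the shallow items of $S_z$ and the outer marks of the addresses of its deep items.

**Claim.** *An item of the zone requires at most $\eta^2w^j$ key inner marks and at most $\eta^2k$ key outer marks to be off.*

Its shallow prefixes in $S$ have distinct depths below $\eta^2w^j$. This gives the first bound.

For the second, consider a key address $o$ and choose a deep item $(v,a,y)$ with that address. At most $w^j-1$ of its prefixes are longer than $t$. It therefore has two prefixes $u_1,u_2\in S$ of length at most $t$, with $u_1$ the shorter. Let $\tau(o)$ be the later of their two rounds.

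Suppose that $o$ is a proper prefix of another key address $o'$, with chosen item $(v',a',y')$ and prefixes $u_1',u_2'$. Then $v'>v$ and $a'(v)|_t=y|_t$. We show that $\tau(o')>\tau(o)$. Otherwise, our ordering reveals $u_1'$ before the later of $u_1$ and $u_2$.

- If the later one is $u_1$, it is pinned by $u_2$ under rule (i).
- If the later one is $u_2$, it is pinned by $u_1$ and $u_1'$ under rule (ii).

In both cases $h$ is lucky, a contradiction.

Along a chain of key addresses, both the stage and $\tau$ thus increase strictly. At a stage $v$ that is not overloaded, $\tau$ equals some $\rho_c(v)$. The chain therefore has length at most $\lambda_h\le\eta^2k$, which proves the claim.

**Step 3: Coverage of one zone.** For each noncritical $u\in S_z$, enlarge its set by dropping every requirement that a key mark be off. By the claim, the on-probabilities of the dropped inner marks sum to at most $\eta$, and so do those of the dropped outer marks. The enlarged set has measure at most $\alpha_z/(1-\eta)^2$.

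Condition on all marks that are not key. Each enlarged set becomes an increasing event in the key marks. Its conditional probability $q_u$ is at most $\eta$, because it requires some key mark to be on.

Harris's inequality [17] states that decreasing events of independent bits are positively correlated. The conditional probability that no enlarged set occurs is therefore at least

$$\prod_u(1-q_u)\ge\exp\Big(-\frac{\sum_uq_u}{1-\eta}\Big).$$

Put $x_z=\alpha_z|S_z|$. Averaging over the conditioning with Jensen's inequality, we find that the covered fraction of the zone is at most

$$1-\exp\Big(-\frac{x_z}{(1-\eta)^3}\Big)+\alpha_z\cdot\#\{\text{critical items of }S_z\}. \tag{2}$$

**Step 4: Summing over zones.** An item lies in exactly one zone for each scale and each edge through its stage. The weight of a zone times $\alpha_z$ is the same for all zones. By (1), the weighted average of $x_z$ is at most

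$$\frac{|S|\,\Delta}{(1+\eta)^2k\ell|H|}\le\frac1{1-\eta}.$$

Each item is critical at no more than one of the $m$ scales, so the last term of (2) averages to at most $\eta/(1-\eta)$. Concavity now gives

$$\operatorname{cov}\le1-\exp\big(-(1-\eta)^{-4}\big)+\frac\eta{1-\eta}+2\eta+\text{(fraction of lucky edges)}.$$

Hence $\mathbb E(\operatorname{cov}-(1-1/\mathrm e))_+=O(\eta)+o(1)$, with an absolute implied constant. Taking $m$ and then $n$ large proves Theorem 3.1. ∎

### 3.4 From Coverage to Confidence

**Lemma 3.3.** *Take a coverage system whose sets are nonempty and have at most $s$ elements. There is a two-label instance with $|\mathcal T|=2$, one evaluation sample per element and one pool sample per item, whose UMCI equals $\kappa|U|\operatorname{cov}$ for some $\kappa>0$. It can be placed either*

- *(a) in dimension $2s+2$; or*
- *(b) in dimension $O(s^2\log(2|U|))$, with $\kappa|U|\ge\Lambda/(8s+12)$ and diameter at most $2\Lambda/|U|$.*

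*Proof.* We first find unit vectors $v_x$ for $x\in U$, a vector $w_A$ for each set $A$, and a number $g\in(0,1/2]$ such that

$$\langle w_A,v_x\rangle=1\quad(x\in A),\qquad \langle w_A,v_x\rangle\le1-g\quad(x\notin A).$$

For (a), use the trigonometric moment curve [13]. Let $v(\theta)=s^{-1/2}(\cos j\theta,\sin j\theta)_{j\le s}$, and put $v_x=v(\theta_x)$ for distinct angles $\theta_x$. The trigonometric polynomial $\prod_{x\in A}(1-\cos(\theta-\theta_x))$ is nonnegative and vanishes exactly at the angles of $A$. Dividing by its positive constant term puts it in the form $1-\langle w_A,v(\theta)\rangle$. A suitable $g$ exists by finiteness.

For (b), normalized random sign vectors in the stated dimension have all pairwise inner products at most $1/(4s)$ in absolute value, with positive probability. Write $w_A=\sum_{x\in A}c_xv_x$ and solve the equalities. The Gram matrix differs from the identity by a matrix with absolute row sums at most $1/4$, so $|c_x|\le4/3$. Thus $g=1/2$ works, and $\|w_A\|^2=\sum_xc_x\le2s$.

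Choose $M\ge2$ with $M\ge\|w_A\|$ for all $A$, taking $M^2=2s+3$ in case (b). Put $M'=\sqrt{M^2-2+2g}$. Add two coordinates and place the points as follows.

| Role | Position | Label |
|---|---|---|
| Evaluation sample $x$ | $(v_x,0,0)$ | 1 |
| Pool sample $A$ | $(w_A,\sqrt{M^2-\lVert w_A\rVert^2},0)$ | 1 if useful, otherwise 2 |
| Training sample | $(0,0,-M')$ | 1 |
| Training sample | $(0,0,0)$ | 2 |

Initially $\bar G=1$ and $G^2=M^2-1+2g$. The squared distance from pool sample $A$ to evaluation sample $x$ is $M^2-1$ if $x\in A$, and at least $G^2$ otherwise. So $\bar G$ never changes, and each covered element contributes

$$\kappa=\tfrac12\big(\sqrt{M^2-1+2g}-\sqrt{M^2-1}\big).$$

In case (b), $\kappa\ge1/(4M)$, $\Lambda=M|U|$, and all points have norm at most $M$. ∎

**Theorem 3.4.** *There are absolute constants $c,\varepsilon_0>0$ such that $r(d,\varepsilon_0)\ge2^{cd}$ for all large $d$.*

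*Proof.* Apply Theorem 3.1 with $\varepsilon=1/10$ and $\delta=1/2$, so that $s$ is an absolute constant. By Lemma 3.3(b), a system with $N=2^{\Omega(d)}$ items fits in $\mathbb R^d$. For $r\le\sqrt N$,

$$\mathrm{OPT}-\mathrm{OPT}_r\ge\Big(\frac1{\mathrm e}-\frac15\Big)\kappa|U|>\frac{\Lambda}{7(8s+12)}.\qquad ∎$$

**Theorem 3.5.** *For all $\varepsilon,\delta\in(0,1)$ there is a dimension $d$ with the following property. There are arbitrarily large two-label instances in $\mathbb R^d$, with $|\mathcal T|=2$, $|\mathcal E|=O(|\mathcal D|)$ and identically distributed hidden labels, such that $\mathrm{OPT}>0$ and*

$$\mathrm{OPT}_r\le\varepsilon\cdot\mathrm{OPT}\qquad\text{for all }r\le|\mathcal D|^{1-\delta}.$$

*Proof.* Apply Theorem 3.1 with $\varepsilon/10$ and $\delta$, followed by Lemma 3.3(a). Add $|U|$ evaluation samples of label 2 at $(0,0,z)$, where $z\ge0$ solves

$$z+M'-\sqrt{M^2+z^2}=2\kappa(1-1/\mathrm e).$$

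A solution exists because the left side is negative at $0$ and tends to $M'>1>2\kappa$.

For the new samples, $G=z$ never changes. Their $\bar G$ drops by the displayed amount at the first useful purchase, and never again. The UMCI is therefore zero if no useful sample is bought, and $\kappa|U|(\operatorname{cov}-(1-1/\mathrm e))$ otherwise. Hence $\mathrm{OPT}_r\le\kappa|U|\varepsilon/10$, whereas $\mathrm{OPT}\ge\kappa|U|(1/\mathrm e-1/10)$. ∎

## 4 REGION-BASED ACQUISITION

We now prove the upper bound. We divide the pool into regions whose states can change only a bounded number of times. We then batch the purchases within each region, and remove the coupling caused by the budget. Throughout this section, $\eta=1/\lceil20/\varepsilon\rceil$.

### 4.1 Regions and Cells

Suppose that the pool is partitioned into *regions*, and each region into *cells*. The *state* of a region is the set of (cell, label) pairs that occur among its acquired samples. Put

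$$M=(2/\eta)^{1/\eta},\qquad \Gamma=\lceil2d^{3/2}M/\eta^2\rceil^d.$$

**Lemma 4.1.** *There is such a partition with at most $\Gamma$ cells per region, together with a constant $c$ and functions $\varphi_j\in[0,\Lambda_j]$ of the state of region $j$, such that $\sum_j\Lambda_j\le\Lambda$ and every acquired set $S$ satisfies*

$$\Big|\operatorname{conf}(S)-c-\sum_j\varphi_j\Big|\le3\eta\Lambda .$$

*Proof.* Draw $\theta$ uniformly from $[0,1)$ and put $a_i=M^{i+\theta}$ for $i\in\mathbb Z$. Band $i$ is the set $\{x:a_i\le\sigma(x)<Ma_i\}$. Intersect it with a uniformly shifted grid of side $2dMa_i/\eta$. These intersections define the regions. Divide each grid cube into $\Gamma$ equal subcubes, of diameter at most $\eta a_i$, to obtain the cells. Pool samples with $\sigma=0$ form singleton regions, and evaluation samples with $\sigma=0$ contribute nothing.

For any other $e\in\mathcal E$, consider the ball of radius $(1-\eta)\sigma(e)$ around $e$. On this ball, $\sigma$ lies between $\eta\sigma(e)$ and $2\sigma(e)$. The ball therefore meets two bands with probability at most $\log_M(2/\eta)=\eta$. If it lies in band $i$, its diameter is at most $2Ma_i$, so the grid cuts it with probability at most $\eta$.

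Fix shifts for which the samples with a cut ball have total $\sigma$-value at most $2\eta\Lambda$. Discarding their terms changes the confidence by at most $\eta\Lambda$. Assign every other $e$ to the region that contains its ball, and let $\Lambda_j$ be the total $\sigma$-value assigned to region $j$.

For an assigned $e$, define $G'$ and $\bar G'$ by ignoring acquired samples outside its region and moving the remaining acquired samples to the centers of their cells. Ignored samples are farther than $(1-\eta)\sigma(e)$ from $e$, while $\mathcal T$ keeps both distances at most $\sigma(e)$. Each of the two operations thus changes each distance by at most $\eta\sigma(e)$.

Let $\varphi_j$ be the sum of $(\sigma(e)+\bar G'-G')/2$ over the samples assigned to region $j$, and let $c=-\sum_j\Lambda_j/2$. ∎

### 4.2 Batching Within a Region

Consider a region with at most $K$ possible (cell, label) pairs, and a sequential policy $\pi$ on it. Draw the random choices of $\pi$ in advance. A label is *new* for a sample if it would change the current state of the simulated run. Algorithm 1 buys ahead on the guess that no new label will appear. It does not consult a purchased label until it *opens* the sample.

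**Algorithm 1** Batched Simulation

**Input:** policy $\pi$, parameter $\gamma\in(0,1/2]$

Repeat until $\pi$ stops:

1. Tentatively continue $\pi$, answering each request with a fictitious label drawn conditionally on not being new. Let $q_1,q_2,\dots$ be the probabilities that the successive requests have new labels.
2. Let the batch be the longest initial segment with $\sum q_i\le\gamma$. If $q_1>\gamma$, take the first request alone.
3. Buy the members of the batch that are not already owned.
4. Open them in order. While the real label is not new, give $\pi$ the fictitious one. At the first new label, give $\pi$ the real one and end the round.

**Lemma 4.2.** *The simulated run has the distribution of a true run of $\pi$. Moreover:*

1. *the real and simulated final states differ with probability at most $K\gamma$;*
2. *the expected number of samples bought but never opened is at most $2\gamma$ times the expected cost of $\pi$;*
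3. *the expected number of rounds is at most $4(K+1)/\gamma$.*

*Proof.* Unopened labels are independent of the simulation. At each request, $\pi$ receives every new label with its true probability, and otherwise a label from the correct conditional distribution. This proves the first assertion. The opened real labels produce exactly the simulated state.

Samples are left unopened only in rounds that end with a new label, and there are at most $K$ such rounds. In each of them, the conditional probability that some remaining member of the batch has a new label is at most $\gamma$. This proves part 1.

A batch is opened completely with probability at least $1-\gamma$. Its expected unopened part is thus at most $\gamma/(1-\gamma)$ times its expected opened part. Summing over rounds proves part 2.

Unless $\pi$ stops first, a batch together with the next request has $\sum q_i>\gamma$. So from the start of any round, with probability at least $1-\mathrm e^{-\gamma}\ge\gamma/2$, a new label appears or $\pi$ stops within two rounds. These events happen at most $K+1$ times, which proves part 3. ∎

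### 4.3 Dividing the Budget

Fix an optimal sequential policy $\pi$. Call region $j$ *major* if $\Lambda_j>\eta^4\Lambda$, or if $\pi$ buys more than $\eta^4B$ samples from it with probability greater than $\eta$. Call the other regions *minor*.

There are at most $\eta^{-4}+\eta^{-5}$ major regions. Merge them into a single region $0$, adding their functions $\varphi_j$. Every region now has at most $K=2\eta^{-5}L\Gamma$ pairs.

A *local policy* is a randomized sequential policy that buys at most $\eta^4B$ samples, all from one minor region. Let $V(b)$ be the maximum of $\sum_{j\text{ minor}}\mathbb E\varphi_j$ over choices of one local policy per minor region with total expected cost at most $b$. The function $V$ is nondecreasing, concave, and takes values in $[0,\Lambda]$.

Let $c_0$ be the number of samples that $\pi$ buys in region $0$. Let $b^*$ be the smallest positive multiple of $\eta B$ that is at least $B-c_0$. The next lemma shows that little is lost by handling region $0$ first.

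**Lemma 4.3.** *Under $\pi$, we have $\mathbb E\sum_{j\text{ minor}}\varphi_j\le\mathbb EV(b^*)+4\eta\Lambda$.*

*Proof.* In each minor region, count only the first $\lfloor\eta^4B\rfloor$ purchases. Let $c_j$ be the number counted, and let $u_j$ be the value of $\varphi_j$ after them. By the definition of a minor region, $\mathbb E\sum\varphi_j\le\mathbb E\sum u_j+\eta\Lambda$.

Fix $b\in\{\eta B,2\eta B,\dots,B\}$ and a supergradient $\lambda$ of $V$ at $b$. Concavity gives $0\le\lambda\le\Lambda/(\eta B)$. For a history in region $j$, let $W_j$ be the largest value of

$$\mathbb E[\text{final }\varphi_j-\lambda\cdot(\text{number of further purchases})]$$

over continuations that respect the cap $\eta^4B$. Stopping is allowed, so $W_j$ lies between the current $\varphi_j$ and $\Lambda_j$. At the start,

$$\sum_jW_j\le\sup_{b'\ge0}\,(V(b')-\lambda b')=V(b)-\lambda b.$$

Suppose that a counted purchase changes $W_j$ from $W$ to $W'$. Let $\bar W$ be the expectation of $W'$ given the entire past. The labels are independent, so the definition of $W_j$ gives $\bar W\le W+\lambda$. Let $X_b$ be the sum of $W'-\bar W$ over all counted purchases. Telescoping gives

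$$\sum_ju_j\le V(b)+\lambda\Big(\sum_jc_j-b\Big)+X_b. \tag{3}$$

The terms of $X_b$ are martingale differences. Hence

$$\mathbb EX_b^2=\mathbb E\sum\big[(W'^2-W^2)+(W^2-\bar W^2)\big].$$

In region $j$, the first differences sum to at most $\Lambda_j^2$. For the second, use $W^2-\bar W^2\le2\Lambda_j(W-\bar W+\lambda)$ together with $\mathbb E\sum(W-\bar W)=\mathbb E\sum(W-W')\le\Lambda_j$. This yields

$$\mathbb EX_b^2\le\sum_j\big(3\Lambda_j^2+2\lambda\Lambda_j\,\mathbb Ec_j\big)\le\eta^4\Lambda(3\Lambda+2\lambda B)\le5\eta^3\Lambda^2.$$

There are $1/\eta$ values of $b$, so $\mathbb E\max_b|X_b|\le(\sum_b\mathbb EX_b^2)^{1/2}\le3\eta\Lambda$. Since $\sum_jc_j\le b^*$ always holds, applying (3) with $b=b^*$ completes the proof. ∎

### 4.4 Algorithm and Analysis

Set $\gamma=\eta^2/(4K)$ and $R=\lceil4(K+1)/(\gamma\eta)\rceil$. An *invented* label is an independent draw from the label distribution of a sample.

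**Algorithm 2** Region-based Acquisition (RBA)

1. Flag every pool sample independently with probability $4\eta$. When a flagged sample is requested below, invent its label instead of buying it.
2. Run $\pi$ on region $0$ through Algorithm 1, inventing all labels outside that region. If this takes more than $R$ rounds, stop.
3. Compute $b^*$ from the simulated run, and take local policies that attain $V(b^*)$.
4. Run these policies in parallel through Algorithm 1, for at most $R$ rounds.
5. Stop at any point if the next batch would exceed the budget.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ and every instance in $\mathbb R^d$ with $L$ labels, RBA buys at most $B$ samples and has expected UMCI at least $\mathrm{OPT}-\varepsilon\Lambda$. It uses at most*

$$L^2\,d^{3d}\,(2/\varepsilon)^{O(d/\varepsilon)}$$

*rounds. Here RBA is taken to be $\pi$ itself when $B<\eta^{-4}$.*

*Proof.* Assume $B\ge\eta^{-4}$. The number of rounds is at most $2R=O(L^2\Gamma^2\eta^{-13})$, which gives the stated bound. We first analyze the algorithm without Steps 1 and 5.

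*Value.* By Lemma 4.3, the completed simulations have expected $\sum_j\varphi_j$ at most $4\eta\Lambda$ below that of $\pi$. By Lemma 4.2, differences between real and simulated states cost at most $K\gamma\Lambda\le\eta\Lambda$.

Each simulation needs more than $R$ rounds with probability at most $\eta$. The round limit therefore costs at most $\eta\Lambda$ in Step 2, and at most $\sum_j\eta\Lambda_j\le\eta\Lambda$ in Step 4. Applying Lemma 4.1 to both policies costs $6\eta\Lambda$. The loss so far is at most $13\eta\Lambda$.

*Cost.* Given Step 2, the simulated costs of the minor regions are independent. Each is at most $\eta^4B$, and their total mean is at most $b^*\le B$. By Chebyshev's inequality, their sum exceeds $b^*+\eta B$ with probability at most $\eta^2$. Also, $c_0+b^*\le(1+\eta)B$.

The expected number of unopened purchases is at most $4\gamma B$, so it exceeds $\eta B$ with probability at most $\eta$. Thus at most $(1+3\eta)B$ samples are requested, except with probability $\eta+\eta^2$.

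*Flags.* Invented and real labels have the same distribution. Step 1 therefore leaves the distribution of the run unchanged, and the run is independent of the flags. Removing flagged samples cannot decrease any $\bar G$. It increases $G$ at $e$ only if a fixed nearest requested sample with the label of $e$ is flagged, which has probability $4\eta$. The expected loss is at most $2\eta\Lambda$.

Among at most $(1+3\eta)B$ requests, the number that are unflagged has mean at most $(1-\eta)B$ and variance at most $B$. It exceeds $B$ with probability at most $1/(\eta^2B)\le\eta^2$. Step 5 thus intervenes with probability at most $2\eta$, at an expected cost of at most $2\eta\Lambda$.

The total loss is at most $17\eta\Lambda\le\varepsilon\Lambda$. ∎

For a coarser unit of error, the upper and lower bounds match.

**Corollary 4.5.** *Fix a sufficiently small $\varepsilon>0$, and let $\operatorname{diam}$ be the diameter of $\mathcal T\cup\mathcal E\cup\mathcal D$. The worst-case number of rounds needed to come within $\varepsilon|\mathcal E|\operatorname{diam}$ of $\mathrm{OPT}$ on two-label instances in $\mathbb R^d$ is $2^{\Theta(d)}$.*

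*Proof.* The instances of Theorem 3.4 have $|\mathcal E|\operatorname{diam}\le2\Lambda$, which gives the lower bound.

For the upper bound, replace $\sigma$ by the constant $\operatorname{diam}$ and use a single region. A volume argument divides the pool into at most $(1+4/\eta)^d$ cells of diameter at most $\eta\operatorname{diam}$. Moving each acquired sample to a fixed point of its cell proves Lemma 4.1 with this value of $\Gamma$. The rest of the argument is unchanged. ∎

## 5 RELATED WORK

**Data Acquisition and Model Confidence.** The task and the distinction between bulk and sequential acquisition are due to Li, Yu and Koudas [19], who use the confidence measure of Chouraqui et al. [6]. We are not aware of earlier bounds on the number of rounds this task requires.

**Rounds of Adaptivity.** Asadpour and Nazerzadeh [3] prove that one round attains a $1-1/\mathrm e$ fraction of the sequential optimum for monotone submodular objectives with independent items, and that this is tight. The constant in Theorem 3.1 is therefore optimal. Esfandiari, Karbasi and Mirrokni [10] attain $1-1/\mathrm e-\varepsilon$ in polylogarithmically many rounds for adaptive submodular objectives. They also prove a logarithmic lower bound using dependent outcomes. Theorem 3.1 shows that exceeding that ratio can take almost linearly many rounds in the size of the instance. Limited rounds have also been studied for minimum-cost cover [2, 14], with tree-shaped hard instances, and for Pandora's box [8].

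**Lower-Bound Techniques.** Lemma 3.2 is related to depth-robust graphs [9, 20] and to multiscale gap instances for ordering problems [16]. We need bounded degree together with short increasing sequences on almost every edge. Rewarding consistent choices with disjoint sets follows the idea of Feige's partition systems [11].

**Upper-Bound Techniques.** Lemma 4.1 uses the shifting method [18]. Following a policy on invented outcomes is standard in stochastic probing [5, 15]. Lemma 4.2 adapts the block-adaptive policies developed for stochastic knapsack [4] and for dynamic programs with few states [12]. Lemma 4.3 uses the Lagrangian relaxation of weakly coupled dynamic programs [1].

## 6 CONCLUSION

We have shown that the number of rounds needed for confidence-oriented acquisition is bounded independently of the budget and the amount of data, but grows exponentially with the dimension. Guarantees relative to the optimal improvement can require almost as many rounds as there are samples.

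Three questions remain open. The bounds on $r(d,\varepsilon)$ differ by a factor $\log d$ in the exponent. RBA starts from an optimal sequential policy, and we have not given an efficient way to compute it. Finally, dependent labels and predictions that change under retraining lie outside our model.
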